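# FACTORIZE A HESSIAN WITH FEW NEGATIVE EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dual methods for the CDT subproblem factorize matrices that may have one negative eigenvalue. We ask how much entry growth this can cause. For real symmetric matrices with at most $k$ negative eigenvalues, in exact arithmetic and with the usual pivot parameter, we show that the worst growth of the Bunch–Parlett factorization over all dimensions is within a factor $O(k)$ of its worst growth in dimension $2k$. Together with a lower bound of Shah and Urschel, this gives worst growth $k^{\Theta(\log k)}$. For $k=1$ the supremum is exactly $(11+\sqrt{17})/2$. These two values also hold for a rule that needs only $O(kn^2)$ comparisons in dimension $n$. For rook pivoting and fixed $k\ge1$, the worst growth is of order $n$.

*Mathematics subject classification:* 65F05, 65K10, 90C30.

*Key words:* The CDT subproblem, Symmetric indefinite factorization, Growth factor, Inertia.

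## 1. Introduction

Consider the subproblem of Celis, Dennis & Tapia[6],

$$\min_{d\in R^n}\ \tfrac12d^TBd+g^Td\quad\text{s.t.}\quad\|d\|\le\Delta,\quad\|A^Td+c\|\le\xi,\tag{1.1}$$

with $B$ symmetric. Its Lagrangian has the Hessian $H=B+\lambda I+\mu AA^T$. We write $|X|$ for the largest modulus of an entry of a matrix $X$, and $\nu(X)$ for the number of negative eigenvalues of a symmetric $X$.

By Yuan[15], a global solution has multipliers with $\nu(H)\le1$. Li & Yuan[12] therefore search the regions $\Omega_0$ and $\Omega_1$ of multipliers where $\nu(H)=0$ and $\nu(H)=1$. At every iterate they compute, with pivoting,

$$H=R^T\Lambda R,\qquad\Lambda=\mathrm{diag}(1,\dots,1,\pm1),\tag{1.2}$$

and they use the least singular value of $R$ to detect that $H$ is nearly singular. In $\Omega_0$ this is the Cholesky factorization, in which entries never grow. For $\Omega_1$, neither the pivoting rule nor the size of $R$ is discussed in [12]. This raises a question: *if only $k$ eigenvalues are negative, is the growth controlled by $k$ rather than by $n$?*

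The known bounds for general indefinite matrices depend on $n$. For the complete pivoting of Bunch & Parlett[5], Bunch[3] obtained $n^{\frac14\ln n+O(1)}$ by the method of Wilkinson[14]. For the partial pivoting of Bunch & Kaufman[4], the exponential bound is essentially attained, see Druinsky & Toledo[7]. Ashcraft, Grimes & Lewis[1] gave exponential bounds for symmetric rook pivoting and for their fast Bunch–Parlett rule. For unsymmetric matrices, Foster[10] proved a quasi-polynomial bound for rook pivoting, Bisain, Edelman & Urschel[2] lowered Wilkinson's exponent, and Shah & Urschel[13] showed that quasi-polynomial growth occurs. Fang & O'Leary[8] exploit sparsity, and Forsgren, Gill & Murray[9] study a Cholesky factorization of an indefinite matrix that stops when positive pivots become unacceptable. We know of no earlier bound for general symmetric matrices in terms of their inertia.

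We show that the answer depends on the rule. The table gives the worst growth for $\nu(H)\le k$, in exact arithmetic and with the usual pivot parameter.

| Rule | $k=1$ | $k\ge2$ |
|---|---|---|
| Bunch–Parlett, or Algorithm 4.1 below | $(11+\sqrt{17})/2$, as a supremum, for $n\ge4$ | $k^{\Theta(\log k)}$, as a supremum over $n$ |
| Rook | $\Theta(n)$ | between $n$ and $n\,k^{O(\log k)}$ |
| Bunch–Kaufman (essentially [7]) | exponential in $n$ | exponential in $n$ |

Section 2 defines the rules and collects classical tools. Section 3 shows how the inertia limits the large pivots. Section 4 gives the algorithm and treats $k=1$, and Section 5 treats general $k$. The examples for the lower bounds are in Section 6.

## 2. Some Basic Results

Fix the usual parameter and a related constant,

$$\alpha=\frac{1+\sqrt{17}}8=0.640\ldots,\qquad\kappa=\frac2{1-\alpha}=\frac{7+\sqrt{17}}2=5.561\ldots\tag{2.1}$$

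We will use $\alpha^2<1-\alpha^2$ and $(1+1/\alpha)^2=1+\kappa$.

Let $H\ne0$ be real symmetric and put $S_0=H$. At stage $t$ we choose a set $I_t$ of $s_t\in\{1,2\}$ indices such that the pivot $E_t=S_t[I_t,I_t]$ is nonsingular. With $C_t$ denoting the columns $I_t$ of $S_t$, we set

$$U_t=C_tE_t^{-1}C_t^T,\qquad S_{t+1}=S_t-U_t,\qquad p_t=|C_t|.\tag{2.2}$$

Eliminated rows and columns are kept as zeros. The process ends when $S_T=0$, so that $H=\sum_tU_t$. We call it a *run*, and its *growth* is $\max_t|S_t|/|H|$. Let $\delta_t$ be the largest modulus of a diagonal entry of $S_t$.

**Definition 2.1.** A run is called

**(R)** *rook*, if every pivot is either a scalar of modulus at least $\alpha p_t$, or a $2\times2$ block whose off-diagonal entry has modulus $p_t$ and whose diagonal entries have modulus less than $\alpha p_t$;

**(D)** *diagonal-first*, if it is rook, every scalar pivot has modulus $\delta_t$, and $\delta_t<\alpha p_t$ at every $2\times2$ pivot;

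**(C)** *complete*, if it takes a scalar pivot of modulus $\delta_t$ when $\delta_t\ge\alpha|S_t|$, and otherwise a $2\times2$ pivot with off-diagonal entry of modulus $|S_t|$.

Rule (C) is that of [5], and it implies (D). The fast Bunch–Parlett rule of [1] satisfies (D), and the bounded Bunch–Kaufman rule of [1] satisfies (R). Ties may be broken arbitrarily.

We use the following suprema of the growth, where the subscript names the rule.

- $\gamma_C(N)$ and $\gamma_R(N)$ are taken over all matrices of order at most $N$.
- $G_C(k)$ and $G_D(k)$ are taken over matrices of *every* order with $\nu(H)\le k$.
- $G_R(n,k)$ is taken over matrices of order $n$ with $\nu(H)\le k$.

A stage is *positive* if its pivot is a positive scalar, and *exceptional* otherwise. For a nonempty set $J$ of stages, let $I=\bigcup_{t\in J}I_t$, let $N_J$ be the size of $I$, and define

$$M_J=\sum_{t\in J}U_t[I,I]=H[I,I]-\sum_{t\notin J}U_t[I,I].\tag{2.3}$$

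The use of arbitrary sets $J$ comes from Foster[10].

**Lemma 2.2.** *The following hold for a rook run.*

i) *$|\det E_t|\ge(\alpha p_t)^{s_t}$ and $|U_t|\le\kappa p_t$. At a positive stage, $U_t\succeq0$ and $|U_t|\le p_t/\alpha$.*

ii) *There are exactly $\nu(H)$ exceptional stages, and $\nu(M_J)$ of them are in $J$. Moreover, $\det M_J=\prod_{t\in J}\det E_t$.*

iii) *$\max_{t\in J}p_t\le\gamma_R(N_J)\,|M_J|/\alpha$.*

*Proof.* Part i) is immediate for scalar pivots. A $2\times2$ pivot has $\det E_t\le-(1-\alpha^2)p_t^2$. Thus the moduli of the entries of $E_t^{-1}$ sum to at most $\kappa/p_t$, which gives i). In particular $\nu(E_t)=1$ at every exceptional stage.

With the indices in order of elimination, $M_J=L\,\mathrm{diag}(E_t)_{t\in J}L^T$. Here $L$ consists of the rows $I$ of the blocks $C_tE_t^{-1}$, $t\in J$, and is unit lower triangular. Likewise $H$ has such a representation, with a factor of full column rank. Sylvester's law of inertia gives ii).

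Finally, the pivots $E_t$, $t\in J$, form a run on $M_J$ whose pivot columns are the rows $I$ of $C_t$. This is a rook run, and $|E_t|\ge\alpha p_t$. Hence iii) holds. □

For a rook run with $|H|=1$, arrange the $p_t$ as $q_1\ge\dots\ge q_T$. Let $J_h$ consist of the stages that give $q_1,\dots,q_h$, or of all stages if $h\ge T$. Put $\tau_h=1+\kappa\sum_{j>h}q_j$. Then

$$|M_{J_h}|\le\tau_h,\qquad|S_t|\le\tau_0.\tag{2.4}$$

The first bound below is Bunch's, and the second adapts Foster's argument to block pivots. We include a short proof.

**Lemma 2.3.** *For $N\ge2$, we have $\gamma_C(N)\le N^{\frac14\ln N+O(1)}$ and $\gamma_R(N)\le N^{\frac32\ln N+O(1)}$.*

*Proof.* Let $x_1,\dots,x_h>0$ have weights $w_j\in\{1,2\}$, with partial sums $N_j\le N$. Let $\Gamma_j$ be the weighted geometric mean of $x_1,\dots,x_j$. Then $(\Gamma_{j-1}/\Gamma_j)^{N_{j-1}}=(\Gamma_j/x_j)^{w_j}$. So if $\Gamma_j\le c_jx_j$ for all $j$, we get

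$$x_1\le\Gamma_h\prod_{j=2}^hc_j^{\,w_j/N_{j-1}}.\tag{2.5}$$

Comparison with integrals gives

$$\sum_{j\ge2}\frac{w_j}{N_{j-1}}\le\ln N+O(1),\qquad\sum_{j\ge2}\frac{w_j\ln N_j}{N_{j-1}}\le\tfrac12\ln^2N+O(1).$$

Let $|H|=1$, and use the pivot orders as weights. For a complete run and a stage $b$, take the sequence $x_j=|S_{b+1-j}|$, $1\le j\le b+1$. Here $|\det E_t|\ge(\alpha|S_t|)^{s_t}$. Apply Hadamard's inequality to the principal submatrix of $S_{b+1-j}$ that is eliminated in stages $b+1-j,\dots,b$. It gives $\alpha\Gamma_j\le\sqrt{N_j}\,x_j$. Since $x_{b+1}=1$, (2.5) yields the first bound.

For a rook run, the growth is at most $7N\max\{1,q_1\}$ by (2.4). If $q_1\ge1$, let $h$ be the last index with $q_h\ge1$, and take $x_j=q_j$. Then $\tau_h\le7N$, and $\tau_j\le7Nq_j$ for $j\le h$. Hadamard's inequality for $M_{J_j}$ gives $\alpha\Gamma_j\le\sqrt N\tau_j$. Hence we may take $c_j=11N^{3/2}$, and $\Gamma_h\le11N^{3/2}$. Now (2.5) yields the second bound. □

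## 3. Large Pivots

Hadamard's inequality charges the size of the entries to every eigenvalue of $M_J$. The next lemma charges it to only $k$ of them.

**Lemma 3.1.** *Consider a rook run with $|H|=1$ and $\nu(H)\le k$, where $k\ge1$. Let $N=N_J\ge2k$, and let $|M_J|\le\tau$ with $\tau\ge1$. If $x>0$ satisfies $|\det E_t|\ge(\alpha x)^{s_t}$ for all $t\in J$, then*

$$x\le8\sqrt k\,\tau^{k/N}\le8\sqrt{k\tau}.\tag{3.1}$$

*Proof.* Let $k_1$ be the number of exceptional stages outside $J$. For each of them, $-U_t$ is bounded above by a positive semi-definite matrix of rank at most one. For a positive stage, $-U_t\preceq0$. By (2.3) and Lemma 2.2,

$$M_J\preceq H[I,I]+W,\qquad W\succeq0,\qquad\mathrm{rank}\,W\le k_1,\qquad\nu(M_J)\le k-k_1.\tag{3.2}$$

Let $\zeta_1\ge\dots\ge\zeta_N$ and $\eta_1\ge\dots\ge\eta_N$ be the eigenvalues of $M_J$ and $H[I,I]$. Weyl's inequality and (3.2) give

$$0\le\zeta_{k_1+j}\le\eta_j,\qquad1\le j\le N-k.\tag{3.3}$$

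The matrix $H[I,I]$ has at most $k$ negative eigenvalues, and its trace and Frobenius norm are at most $N$. So its positive eigenvalues sum to at most $N+\sqrt kN\le2\sqrt kN$. By the arithmetic-geometric mean inequality, the product of the $N-k$ eigenvalues $\zeta_{k_1+j}$ in (3.3) is at most

$$\Big(\frac{2\sqrt kN}{N-k}\Big)^{N-k}\le(4\sqrt k)^{N-k}.$$

The squares of the other $k$ eigenvalues of $M_J$ sum to at most $N^2\tau^2$. Their product therefore has modulus at most $(N\tau/\sqrt k)^k$. With $y=N/k$, we obtain

$$\alpha x\le|\det M_J|^{1/N}\le4\sqrt k\,(y/4)^{1/y}\tau^{k/N}.$$

Since $(y/4)^{1/y}\le\exp(1/(4e))<5/4$ and $5/\alpha<8$, (3.1) follows. □

In a diagonal-first run, small pivots cannot add up to a large change, however many there are.

**Lemma 3.2.** *Consider a diagonal-first run with $\nu(H)\le k$, where $k\ge1$. If $K$ is any set of stages with $p_t\le\theta$ for all $t\in K$, then*

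$$\Big|\sum_{t\in K}U_t\Big|\le14k\theta.\tag{3.4}$$

*Proof.* The exceptional stages contribute at most $k\kappa\theta$. They cut the positive stages into at most $k+1$ intervals. In an interval that meets $K$, let $a$ and $b$ be the first and last stages belonging to $K$. The contribution $X$ of this interval satisfies

$$0\preceq X\preceq\sum_{t=a}^bU_t=S_a-S_b+U_b.$$

By (D), $\delta_a\le p_a\le\theta$ and $\delta_b\le p_b\le\theta$. So the diagonal entries of $X$ are at most $(2+1/\alpha)\theta<4\theta$. As $X\succeq0$, we have $|X|\le4\theta$. Finally, $k\kappa+4(k+1)\le14k$. □

## 4. Algorithm

The following is the fast Bunch–Parlett rule of [1], with its rook search replaced by a full search.

**Algorithm 4.1.**

**Step 0** *Set $S_0=H$ and $t=0$.*

**Step 1** *Find a diagonal entry of $S_t$ of modulus $\delta_t$. If $\delta_t>0$ and no entry of its column exceeds $\delta_t/\alpha$ in modulus, take it as the pivot and go to Step 3.*

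**Step 2** *If $S_t=0$, stop. Otherwise take a $2\times2$ pivot whose off-diagonal entry has modulus $|S_t|$.*

**Step 3** *Form $S_{t+1}$ by (2.2), set $t=t+1$, and go to Step 1.*

The run is diagonal-first. Step 2 is reached only at exceptional stages and at the end, so $O((\nu(H)+1)n^2)$ comparisons suffice. If $H\succeq0$, the algorithm is the Cholesky factorization with diagonal pivoting.

**Theorem 4.2.** *If $\nu(H)\le1$, every diagonal-first run has growth less than $2+\kappa$. Moreover,*

$$G_C(1)=G_D(1)=2+\kappa=\frac{11+\sqrt{17}}2=7.561\ldots\tag{4.1}$$

*Proof.* The lower bound is Example 1 in Section 6. For the upper bound, let $|H|=1$. If there is no exceptional stage, then $0\preceq S_t\preceq H$ and the growth is 1. Otherwise let $\ell$ be the exceptional stage.

Let $t\le\ell$ and write $S_t=(s_{ij})$. The matrix $H-S_t$ is positive semi-definite, with diagonal entries at most $1-s_{ii}$. Therefore

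$$s_{ii}\le1,\qquad|s_{ij}|\le1+\sqrt{(1-s_{ii})(1-s_{jj})}.\tag{4.2}$$

If $t\ge1$, the previous pivot is positive, so it equals $\delta_{t-1}\le1$. Hence $s_{ii}\ge-\delta_{t-1}(1+\alpha^{-2})$. With $\beta=2+\alpha^{-2}<4.5$, it follows that

$$1-s_{ii}\le\beta,\qquad|S_t|\le1+\beta<5.5\qquad(t\le\ell).\tag{4.3}$$

For $t>\ell$ we have $0\preceq S_t\preceq S_{\ell+1}$. So it suffices to bound from above a diagonal entry $f$ of $S_{\ell+1}$, whose index $j$ is not yet eliminated. From now on $s_{ij}$ denotes an entry of $S_\ell$. There are two cases.

a) The pivot is a negative scalar $s_{rr}$. Put $x=e_j-(s_{rj}/s_{rr})e_r$. Then

$$f=x^TS_\ell x\le x^THx\le(1+1/\alpha)^2=1+\kappa.$$

b) The pivot is $\begin{pmatrix}a&p\\p&b\end{pmatrix}$. After changing the sign of one coordinate, we may take $p=p_\ell>0$. Let $(v_1,v_2)$ be row $j$ of $C_\ell$, and put $V=\max|v_i|\le p$ and $s=s_{jj}$. By (D), $|a|$, $|b|$ and $|s|$ are less than $\alpha p$. We have

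$$f=s+\frac{bv_1^2-2pv_1v_2+av_2^2}{p^2-ab}.$$

The numerator equals $(p+b)v_1^2+(p+a)v_2^2-p(v_1+v_2)^2$, which is at most $(2p+a+b)V^2$. With $u=(p-a)/(p+a)$ and $w=(p-b)/(p+b)$, this gives

$$f\le s+\frac{V^2}{p^2}\,Z,\qquad Z=\frac{p^2(2p+a+b)}{p^2-ab}=p+\frac{2p}{u+w}.\tag{4.4}$$

Both $u$ and $w$ exceed $(1-\alpha)/(1+\alpha)$. So if $p\le p_*=2/(1+\alpha)$, then

$$f<(1+\alpha)p+\frac{1+\alpha}{1-\alpha}\,p\le2+\kappa.$$

Now let $p>p_*$, and put $z=p-1>0$. By (4.2), $(1-a)(1-b)\ge z^2$, and hence $(a+b)/2\le1-z$. Therefore

$$(p-a)(p-b)=(z+1-a)(z+1-b)\ge4z^2,\qquad(p+a)(p+b)\le\Big(p+\frac{a+b}2\Big)^2\le4.$$

Thus $u+w\ge2\sqrt{uw}\ge2z$, which gives

$$Z\le p+1+\frac1{p-1}.\tag{4.5}$$

If $p_*<p\le2$, then $f<(1+\alpha)p+1+1/(p-1)$. This convex function of $p$ equals $2+\kappa$ at $p_*$ and $4+2\alpha$ at $2$. So $f<2+\kappa$.

If $p>2$, then $Z\le p+2$, and (4.4) gives $f\le s+V+2$. By (4.2) and (4.3), $V\le1+\sqrt{\beta(1-s)}$. Hence

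$$f\le3+s+\sqrt{\beta(1-s)}\le4+\beta/4<2+\kappa.\qquad\square$$

We return to (1.2). Let $\sigma_{\min}$ denote the least singular value.

**Corollary 4.3.** *Let $H\ne0$ and $\nu(H)\le1$, as for any nonzero Hessian in $\Omega_0\cup\Omega_1$. Algorithm 4.1 gives a factorization (1.2) with $O(n^2)$ comparisons. Up to permutations of rows and columns, $R$ is triangular except for at most one entry. Every column of $R$ has Euclidean norm at most $8|H|^{1/2}$, and*

$$\sigma_{\min}(R)^2\le\sigma_{\min}(H)\le8\sqrt{n|H|}\;\sigma_{\min}(R).\tag{4.6}$$

*Proof.* Each eigenvalue $\zeta$ of $E_t$, with unit eigenvector $x$, contributes the row $|\zeta|^{-1/2}(C_tx)^T$ to $R$ and the sign of $\zeta$ to $\Lambda$. Add zero rows if $H$ is singular, and put the negative row last, if there is one. This gives (1.2) and the stated structure.

If $\Lambda=I$, column $j$ has squared norm $h_{jj}$. Otherwise its squared norm is $h_{jj}+2R_{nj}^2$. For a scalar exceptional pivot, $R_{nj}^2\le p_\ell/\alpha$. For a $2\times2$ pivot, $|\zeta|\ge(1-\alpha)p_\ell$, so $R_{nj}^2\le\kappa p_\ell$. By (4.3), the squared norm is at most $(1+11\kappa)|H|<64|H|$.

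The left inequality in (4.6) follows from (1.2). The right one follows from $\|Hx\|\le\|R\|_F\|Rx\|$. □

The column bound is the one for Cholesky factors, apart from the constant 8. By (4.6), the singularity test of [12] remains meaningful in $\Omega_1$ when this factorization is used. Example 5 shows that it can fail with scalar pivots alone.

## 5. Growth Properties

The three theorems below reduce matrices of any order to matrices of order $O(k)$. Throughout, $k\ge1$, $\nu(H)\le k$ and $|H|=1$. The constants are absolute and have not been optimized.

**Theorem 5.1.** *For complete pivoting,*

$$\gamma_C(2k+1)\le G_C(k)\le4900\,k\,\gamma_C(2k).\tag{5.1}$$

*Proof.* If a matrix has order at most $2k+1$, then it or its negative has at most $k$ negative eigenvalues. Changing the sign does not affect the pivot choices or the growth. This proves the left inequality.

For the right one, put $\theta=448k$, and consider a stage $b$ with $|S_b|>\theta$. Choose $a\le b$ as small as possible so that $|S_t|>\theta$ for all $t\in J=\{a,\dots,b\}$. Then $a\ge1$, and

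$$|S_a|\le(1+\kappa)|S_{a-1}|\le7\theta.$$

Since $U_t[I,I]=0$ for $t>b$, we have $M_J=S_a[I,I]$, so $|M_J|\le7\theta$. Put $x=\min_{t\in J}|S_t|>\theta$. Rule (C) gives $|\det E_t|\ge(\alpha x)^{s_t}$ for $t\in J$. If $N_J\ge2k$, Lemma 3.1 would give $x\le8\sqrt{7k\theta}=\theta$, a contradiction. Hence $N_J<2k$.

The stages in $J$ form a run on $M_J$, with Schur complements $S_t[I,I]$. This run is complete. Indeed, at a scalar pivot the restriction to $I$ keeps $\delta_t$ and cannot increase the largest entry. At a $2\times2$ pivot it keeps the largest entry and cannot increase $\delta_t$. Consequently

$$\alpha|S_b|\le|E_b|\le\gamma_C(2k)\cdot7\theta.$$

As $7\cdot448/\alpha<4900$, the proof is complete. □

**Theorem 5.2.** *For diagonal-first pivoting, $G_D(k)=O\big(k^4\gamma_R(2k)\big)$.*

*Proof.* Put $\theta=960k^2$ and $J=\{t:p_t>\theta\}$. Suppose that $J$ is not empty. By (2.3) and Lemma 3.2,

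$$|M_J|\le1+14k\theta\le15k\theta.$$

If $N_J\ge2k$, Lemma 3.1 would give $\min_{t\in J}p_t\le8\sqrt{15k^2\theta}=\theta$, which is impossible. Hence $N_J<2k$, and Lemma 2.2 iii) shows that

$$\max_tp_t\le\theta':=15k\theta\,\gamma_R(2k)/\alpha.$$

This also holds when $J$ is empty. Applying Lemma 3.2 to the stages before $t$, with $\theta'$ in place of $\theta$, gives $|S_t|\le1+14k\theta'$. □

**Theorem 5.3.** *For rook pivoting, $n\le G_R(n,k)=O\big(n\,k^3\gamma_R(4k)\big)$.*

*Proof.* The lower bound is Example 3. For the upper bound we use the notation of (2.4), and first show that $\tau=\tau_{2k}$ is $O(k^2n)$. If $T\le2k$, then $\tau=1$. Otherwise let $2k<h\le T$. The set $J_h$ involves at least $h$ indices, and $|M_{J_h}|\le\tau$. Lemma 3.1 gives

$$q_h\le8\sqrt k\,\tau^{k/h}\le8\sqrt k\Big(1+\frac{2k}h\sqrt\tau\Big),$$

where we used $y^r\le1+ry$ for $y\ge0$ and $0<r\le1$. Also

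$$\sum_{h=2k+1}^T\frac1h\le\ln\frac n{2k}\le\sqrt{\frac n{2k}}.$$

Summing over $h$, we obtain

$$\tau\le1+8\kappa\sqrt k\,n+8\kappa k\sqrt{2n}\,\sqrt\tau.$$

An inequality $\tau\le X+Y\sqrt\tau$ implies $\tau\le2X+Y^2$. So $\tau=O(k^2n)$.

The set $J_{2k}$ involves at most $4k$ indices. By Lemma 2.2 iii), $q_1\le\gamma_R(4k)\tau/\alpha$. Finally, $|S_t|\le\tau_0\le\tau+2k\kappa q_1$. □

**Corollary 5.4.** *For $k\ge2$,*

$$G_C(k)\le k^{\frac14\ln k+O(1)},\qquad G_D(k)\le k^{\frac32\ln k+O(1)},\qquad G_R(n,k)\le n\,k^{\frac32\ln k+O(1)}.$$

*Both $G_C(k)$ and $G_D(k)$ are $k^{\Theta(\log k)}$ as $k\to\infty$, and so is the worst growth of Algorithm 4.1.*

*Proof.* Combine Theorems 5.1–5.3 with Lemma 2.3. The lower bound is Example 2. □

**Remark.** The inertia need not be known in advance. Suppose that stages $0,\dots,t$ of a diagonal-first run include at most $k$ exceptional ones. They form a diagonal-first run on the principal submatrix indexed by $I_0\cup\dots\cup I_t$, which has at most $k$ negative eigenvalues. Hence $p_t\le G_D(k)|H|/\alpha$, whatever $\nu(H)$ is. This covers a factorization that is abandoned because a trial multiplier lies outside $\Omega_0\cup\Omega_1$.

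All these results concern exact arithmetic. Higham[11] discusses the relation between growth, multipliers and rounding errors. We have not determined the best constants in the exponents of Corollary 5.4.

## 6. The Description of Examples

Below, $e$ is a vector of ones.

**Example 1.** Let $(1-\alpha)/(1+\alpha)<x^2<1$ and

$$H=\begin{pmatrix}1&xe^T\\xe&2I_3-ee^T\end{pmatrix},\qquad|H|=1.$$

Both rule (C) and Algorithm 4.1 may take the first diagonal entry as pivot. This leaves $2I_3-(1+x^2)ee^T$, with eigenvalues $2$, $2$ and $-1-3x^2$. So $\nu(H)=1$.

Since $1-x^2<\alpha(1+x^2)$, the next pivot is $2\times2$, with determinant $-4x^2$. The last pivot is therefore $3+x^{-2}$. It tends to $2+\kappa$ as $x^2$ decreases to $(1-\alpha)/(1+\alpha)$. Adding an identity block extends the example to every $n\ge4$.

**Example 2.** For a nonsingular $X\in R^{k\times k}$, the matrix $H=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$ has $\nu(H)=k$. Rule (C) and Algorithm 4.1 take a $2\times2$ pivot at a largest entry of $X$. The Schur complement has the same form, with $X$ replaced by the result of one step of Gaussian elimination with complete pivoting. This standard embedding therefore preserves the growth.

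Shah & Urschel[13] proved that the largest growth of Gaussian elimination with complete pivoting on matrices of order $k$ is $k^{\Omega(\log k)}$. This is the only outside result needed for Corollary 5.4.

**Example 3.** The matrix $H=\begin{pmatrix}I_{n-1}&e\\e^T&-1\end{pmatrix}$ has $\nu(H)=1$. Elimination in the natural order is a rook run, and its last pivot is $-n$.

**Example 4.** The rule of [4] accepts the leading entry $s_{11}$ whenever $|s_{11}|\,\omega_r\ge\alpha\omega_1^2$. Here $\omega_i$ is the largest off-diagonal modulus in column $i$, and $\omega_1$ is attained in row $r$. Following the idea of Druinsky & Toledo[7], let $y_j=(1+1/\alpha)^{j-1}$ and

$$H=\begin{pmatrix}\mathrm{diag}(\alpha/y_1,\dots,\alpha/y_{n-2})&F\\F^T&I_2-ee^T\end{pmatrix},$$

where all entries of $F$ equal 1. Before the $j$-th pivot the last block is $I_2-y_jee^T$, so $\omega_1=1$ and $\omega_r=y_j$, and the pivot is accepted. The final block $I_2-y_{n-1}ee^T$ has one negative eigenvalue. Thus $\nu(H)=1$, while the growth is at least $(1+1/\alpha)^{n-2}$.

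**Example 5.** For small $\varepsilon>0$, the matrix $H=\begin{pmatrix}\varepsilon&1\\1&\varepsilon\end{pmatrix}$ has $\nu(H)=1$ and $\sigma_{\min}(H)=1-\varepsilon$. With scalar pivots in either order, (1.2) gives

$$R=\begin{pmatrix}\varepsilon^{1/2}&\varepsilon^{-1/2}\\0&(\varepsilon^{-1}-\varepsilon)^{1/2}\end{pmatrix}.$$

Then $\sigma_{\min}(R)\le\varepsilon^{1/2}$, although $H$ is well conditioned. So the $2\times2$ pivot cannot be dispensed with in Corollary 4.3.
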